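# Linear programming relaxations with logarithmic and constant gaps for the robust knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the robust knapsack problem of Bertsimas and Sim with $n$ items, each of which fits in the knapsack on its own, and an integer budget $1\le\Gamma\le n$. Joung, Oh and Lee proved that two extended formulations and a formulation with one submodular constraint have the same LP bound. We show that the worst-case integrality gap of this bound is exactly $2n/\max\{\Gamma,2\}$, the same as for the standard reformulation. We then extend their theorem by two stronger pairs of equivalent formulations. The first pair adds a second submodular constraint, which is separated greedily, and has gap at most $\log_2(n/\Gamma)+6$. The second pair has gap at most $3$, and its extended form has at most $5n+4$ variables. We also determine the best worst-case gap attainable with $k$ nonnegative submodular constraints chosen independently of the profits. As $n/\Gamma\to\infty$, it is $\Theta(n/\Gamma)$ for $k=1$ and $(1+o(1))\log_2(n/\Gamma)$ for $2\le k\le\exp((n/\Gamma)^{o(1)})$. Thus the first pair is asymptotically optimal among such formulations.

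**Keywords:** Robust knapsack problem, Submodularity, Extended formulations, Linear programming relaxations, Integrality gap

## 1 Introduction

Robust optimization protects a solution against every realization of the data in a given uncertainty set. The budgeted set of Bertsimas and Sim (2003, 2004) is widely used in integer programming because it preserves linearity. The resulting linear programming (LP) relaxations can be weak, however, which has motivated a search for stronger formulations.

We consider the robust knapsack problem (RKP). Each item $i\in N=\{1,\dots,n\}$ has a profit $p_i\ge0$, a nominal weight $\bar a_i\ge0$ and a deviation $d_i\ge0$. The capacity is $b>0$, and the budget $\Gamma$ is an integer with $1\le\Gamma\le n$. We identify $S\subseteq N$ with its indicator vector $\mathbf 1_S$ and write $p(S)=\sum_{i\in S}p_i$, and similarly for other vectors. The problem is

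$$
\text{(RKP)}\qquad z_{OPT}=\max\{p(S):S\in\mathcal X\},\qquad \mathcal X=\{S\subseteq N:f(S)\le b\},
$$

where

$$
f(S)=\bar a(S)+g(S),\qquad g(S)=\max_{R\subseteq S,\ |R|\le\Gamma}d(R).
$$

Throughout, we assume $\bar a_i+d_i\le b$ for all $i$, since any other item can be deleted, and $z_{OPT}>0$. The LP bound of a model is denoted by $z_{LP}^{model}$, and its *gap* is $z_{LP}^{model}/z_{OPT}$.

Five formulations of RKP were compared by Joung et al (2023). Two of them are the dualized model of Bertsimas and Sim (2004) and its cutting-plane counterpart (Fischetti and Monaci, 2012). The other three are the strong formulations: two extended formulations of Atamtürk (2006) and the submodular formulation of Joung and Park (2021). The main theorem of Joung et al (2023) states that the strong formulations give the same bound, which is at least as tight as that of the first two. It does not relate this bound to $z_{OPT}$.

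Monaci and Pferschy (2013) studied worst-case ratios for RKP, including that of its fractional version. For the chance-constrained knapsack problem, Kim and Lee (2024) showed that the submodular relaxation can have gap $\Omega(\sqrt n)$, while a non-convex relaxation has gap at most $2$. Büsing et al (2023, 2025) derived strong formulations for problems with uncertain objective coefficients.

Small gaps for RKP can be obtained from known tools if the variables are copied. Bertsimas and Sim (2003) decomposed RKP into at most $n+1$ deterministic knapsack problems. After oversized items are removed from each, the disjunctive formulation of Balas (1998) has gap at most $2$ and uses on the order of $n^2$ variables. Combining it with the relaxations of Bienstock (2008) gives gap $1+\varepsilon$ with $n^{O(1/\varepsilon)}$ variables. These constructions do not tell us what is possible with submodular inequalities on the original variables, or with the $O(n)$ variables of Atamtürk (2006).

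In this paper, we address both questions. We first show that all five formulations have worst-case gap $2n/\max\{\Gamma,2\}$, and we find the exact worst-case ratio between their two bounds. Next, we add two levels to the comparison of Joung et al (2023). Each level consists of an extended formulation and an equivalent formulation on the original variables. The first level uses two submodular constraints and has gap at most $\log_2(n/\Gamma)+6$. The second has gap at most $3$, with $O(n)$ variables and $O(n^2)$ constraints in extended form.

Finally, we prove lower bounds for all formulations by nonnegative submodular constraints that do not depend on the profits. One constraint cannot improve on $f$ by more than a constant factor in the worst case. Even $\exp((n/\Gamma)^{o(1)})$ constraints cannot improve the leading term $\log_2(n/\Gamma)$. Hence the equivalence between compact extended formulations and small systems of submodular constraints persists down to a logarithmic gap and no further.

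Section 2 presents the formulations, and Section 3 compares their LP-relaxations. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Known and new formulations of RKP

The model RKP-Dual consists of the constraints

$$
\bar a^Tx+\Gamma u+\sum_{i\in N}v_i\le b,\qquad u+v_i\ge d_ix_i\quad\forall i\in N,\qquad u\ge0,\ v\ge0,\ x\in\{0,1\}^n .
$$

The model RKP-Cut requires $x$ to be a binary point of

$$
\mathcal C=\Big\{x\in[0,1]^n:\bar a^Tx+\sum_{i\in R}d_ix_i\le b\quad\forall R\subseteq N,\ |R|\le\Gamma\Big\}.
$$

The model RKP-Atam1 adds to RKP-Dual the inequality $\sum_j(d_{i_j}-d_{i_{j-1}})x_{i_j}\le u+\sum_jv_{i_j}$ for each sequence of distinct items with non-decreasing deviations, where $d_{i_0}=0$. The model RKP-Atam2 expresses these inequalities through shortest-path potentials, using $3n+3$ variables and $O(n^2)$ constraints.

Let $F:2^N\to\mathbb R$ be submodular with $F(\emptyset)=0$. Its *Lovász extension* is

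$$
\hat F(x)=\int_0^\infty F(\{i:x_i>t\})\,dt,\qquad x\ge0 .
$$

The *greedy vector* of a permutation $\sigma$ of $N$ is given by

$$
\pi^\sigma_{\sigma(j)}=F(\{\sigma(1),\dots,\sigma(j)\})-F(\{\sigma(1),\dots,\sigma(j-1)\}).
$$

**Proposition 1** (Edmonds, 1970; Lovász, 1983) *Every greedy vector satisfies $\pi^\sigma(S)\le F(S)$ for all $S\subseteq N$. For $x\ge0$, we have $\hat F(x)=\max_\sigma(\pi^\sigma)^Tx$, and the maximum is attained when $\sigma$ sorts $x$ in non-increasing order. In particular, $\hat F$ is subadditive and positively homogeneous.*

We write

$$
\mathcal R(F,\beta)=\{x\in[0,1]^n:\hat F(x)\le\beta\}
$$

for the polytope defined by the inequalities $(\pi^\sigma)^Tx\le\beta$. Its binary points are the sets with $F(S)\le\beta$. The function $f$ is non-decreasing and submodular (Joung and Park, 2021), and RKP-Sub requires $x$ to be a binary point of $\mathcal R=\mathcal R(f,b)$.

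**Proposition 2** (Joung et al, 2023) *The LP-relaxations of RKP-Atam1 and RKP-Atam2 project onto $\mathcal R$, and*

$$
z_{LP}^{\text{Dual}}=z_{LP}^{\text{Cut}}\ge z_{LP}^{\text{Atam1}}=z_{LP}^{\text{Atam2}}=z_{LP}^{\text{Sub}} .
$$

The new formulations start from the identity of Bertsimas and Sim (2003),

$$
g(S)=\min_{\theta\in\{0,d_1,\dots,d_n\}}\Big\{\Gamma\theta+\sum_{i\in S}(d_i-\theta)^+\Big\}.
$$

Let $D$ be the set of *thresholds* $\theta\in\{0,d_1,\dots,d_n\}$ with $\theta\le b/\Gamma$. Put $a_i(\theta)=\bar a_i+(d_i-\theta)^+$ and $b(\theta)=b-\Gamma\theta$. Then

$$
S\in\mathcal X\iff\sum_{i\in S}a_i(\theta)\le b(\theta)\ \text{ for some }\theta\in D. \tag{1}
$$

The capacities $b(\theta)$ may be of very different sizes, so we measure each weight relative to its own capacity. Define

$$
\omega_i(\theta)=\min\Big\{1,\frac{a_i(\theta)}{b(\theta)}\Big\},\qquad \varphi(S)=\min_{\theta\in D}\sum_{i\in S}\omega_i(\theta).
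$$

Here $0/0=0$, and a positive number divided by $0$ is $\infty$.

**Proposition 3** *The following statements hold.*

1. *$\varphi(S)\le1$ for every $S\in\mathcal X$.*
2. *For $i\in N$ and $0\le t<1$, the set $\{\theta\in D:\omega_i(\theta)\le t\}$ consists of consecutive elements of $D$.*
3. *For $S\subseteq N$ and $\theta\in D$, we have $p(S)\le\big(1+2\sum_{i\in S}\omega_i(\theta)\big)z_{OPT}$.*

*Proof* The first statement follows from (1). For the second, $\omega_i(\theta)\le t$ is equivalent to $a_i(\theta)-t\,b(\theta)\le0$, and the left-hand side is convex in $\theta$.

For the third, we use a standard bin packing argument with the weights $\omega_i(\theta)$. Partition $S$ into singletons, and merge two parts whenever their total weight is less than $1$. Singletons are feasible by assumption. A merged part has weight less than $1$, so none of its weights is truncated, and it is feasible by (1). At termination, at most one part has weight less than $1/2$. Hence there are at most $1+2\sum_{i\in S}\omega_i(\theta)$ parts, each of profit at most $z_{OPT}$. $\square$

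For the first new formulation, we keep only some of the thresholds. List the deviations not exceeding $b/\Gamma$ in non-decreasing order, with multiplicities. Let $D'$ consist of $0$, the entries in positions $\Gamma,2\Gamma,\dots$, and the last entry if the list is nonempty. Then $|D'|\le\lceil n/\Gamma\rceil+1$. Moreover, fewer than $\Gamma$ items have a deviation strictly between two consecutive elements of $D'$.

**Proposition 4** *For each $S\subseteq N$, there are equal or consecutive elements $\theta',\theta''$ of $D'$ such that*

$$
\sum_{i\in S}\min\{\omega_i(\theta'),\omega_i(\theta'')\}\le\varphi(S)+1 .
$$

*Proof* Let $\theta$ attain $\varphi(S)$. If $\theta\in D'$, take $\theta'=\theta''=\theta$. Otherwise, take consecutive elements $\theta'<\theta<\theta''$ of $D'$, and note that $b(\theta)>0$.

Fix $i\in S$ and let $t=\omega_i(\theta)$. If $t=1$, the $i$th summand is at most $t$. Suppose that $t<1$, so that $a_i(\theta)=t\,b(\theta)$.

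If $d_i\notin(\theta',\theta'')$, the function $a_i(\cdot)-t\,b(\cdot)$ is affine on $[\theta',\theta'']$ and vanishes at $\theta$. It is therefore nonpositive at one endpoint, and the summand is at most $t$.

If $d_i\in(\theta',\theta'')$, let $t'=\max\{t,1/\Gamma\}$. The function $a_i(\cdot)-t'b(\cdot)$ has slopes at least $-1+t'\Gamma\ge0$ and is nonpositive at $\theta$. Thus $\omega_i(\theta')\le t'\le t+1/\Gamma$. This case occurs for fewer than $\Gamma$ items, which proves the claim. $\square$

Arrange $D'$ in a balanced binary search tree with $H=\lfloor\log_2|D'|\rfloor+1$ levels. Every nonempty set $I$ of consecutive elements of $D'$ contains one node, $\operatorname{top}(I)$, that is an ancestor of all its other elements. Assigning $I$ to this node is the idea behind interval trees (see de Berg et al, 2008).

Let $\omega_i^-(\theta)$ be the minimum of $\omega_i$ over the proper ancestors of $\theta$. A minimum of $\omega_i$ over the empty set is taken to be $1$. Define

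$$
\alpha_i=\min_{\theta\in D'}\omega_i(\theta),\qquad c_{i\theta}=\big(\omega_i^-(\theta)-\omega_i(\theta)\big)^+\quad\forall\theta\in D'.
$$

**Proposition 5** *For $i\in N$ and $A\subseteq D'$,*

$$
\alpha_i+\sum_{\theta\in D'\setminus A}c_{i\theta}\ \ge\ \min_{\theta\in A}\omega_i(\theta). \tag{2}
$$

*Equality holds if $A$ contains all ancestors of its elements. For each $i$, at most $H$ of the numbers $c_{i\theta}$ are positive.*

*Proof* For $t\in[0,1)$, let $I(t)=\{\theta\in D':\omega_i(\theta)\le t\}$. By Proposition 3, this set consists of consecutive elements of $D'$. It is empty exactly when $t<\alpha_i$, and its top is $\theta$ exactly when $\omega_i(\theta)\le t<\omega_i^-(\theta)$.

Hence the left-hand side of (2) is the measure of the set of $t$ for which $I(t)$ is empty or $\operatorname{top}(I(t))\notin A$. The right-hand side is the measure of the set of $t$ for which $I(t)\cap A=\emptyset$. The second condition implies the first, and they are equivalent when $A$ is closed under taking ancestors.

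Finally, fix a minimizer of $\omega_i$ on $D'$. Every nonempty $I(t)$ contains it, so all nodes with $c_{i\theta}>0$ lie on its path to the root. $\square$

We now define the *tree function* and its right-hand side by

$$
\psi(S)=\alpha(S)+\sum_{\theta\in D'}\min\Big\{\frac12,\ \sum_{i\in S}c_{i\theta}\Big\},\qquad \beta^*=\frac H2+2 .
$$

It is a sum of nonnegative linear functions and truncations of such functions. Hence it is non-decreasing and submodular, with $\psi(\emptyset)=0$. It does not depend on $p$.

**Proposition 6** *For every $S\subseteq N$,*

$$
\frac{p(S)}{2z_{OPT}}\le\psi(S)\le\varphi(S)+\frac H2+1 .
$$

*In particular, $\psi(S)\le\beta^*$ for all $S\in\mathcal X$.*

*Proof* Choosing the smaller term at each node gives

$$
\psi(S)=\min_{A\subseteq D'}\Big\{\frac{|A|}2+\sum_{i\in S}\Big(\alpha_i+\sum_{\theta\in D'\setminus A}c_{i\theta}\Big)\Big\}. \tag{3}
$$

For the upper bound, take $\theta',\theta''$ from Proposition 4. They are equal or consecutive, so both lie on a path $A$ that starts at the root. Since $|A|\le H$ and (2) holds with equality for $A$, we obtain $\psi(S)\le H/2+\varphi(S)+1$.

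For the lower bound, let $A$ attain the minimum in (3). By (2),

$$
2\psi(S)\ge|A|+2\sum_{i\in S}\min_{\theta\in A}\omega_i(\theta).
$$

If $A=\emptyset$, then $p(S)\le|S|z_{OPT}\le2\psi(S)z_{OPT}$. Otherwise, assign each $i\in S$ to a minimizer of $\omega_i$ on $A$. Applying the third statement of Proposition 3 to each of the $|A|$ groups and summing gives $p(S)\le2\psi(S)z_{OPT}$. $\square$

The first new formulation on the original variables is

$$
\text{(RKP-TSub)}\qquad\max\{p^Tx:x\in\mathcal R\cap\mathcal R(\psi,\beta^*)\cap\{0,1\}^n\}.
$$

Its extended counterpart, RKP-TExt, adds the following constraints to RKP-Atam2, with a variable $y_{i\theta}$ only when $c_{i\theta}>0$:

$$
\alpha^Tx+\sum_{\theta\in D'}\Big(\frac{y_\theta}2+\sum_{i}c_{i\theta}y_{i\theta}\Big)\le\beta^*,\qquad y_\theta+y_{i\theta}\ge x_i,\qquad y\ge0. \tag{4}
$$

The second pair uses $\varphi$ directly. For $\mu\in[0,1]^n$, let

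$$
\Delta(\mu)=\max_{\theta\in D}\sum_{i\in N}(\mu_i-\omega_i(\theta))^+=\max_{S\subseteq N}\{\mu(S)-\varphi(S)\}. \tag{5}
$$

The two expressions agree because the maximizations over $S$ and $\theta$ can be exchanged. Define

$$
\mathcal L=\{x\in[0,1]^n:\mu^Tx\le1+\Delta(\mu)\quad\forall\mu\in[0,1]^n\}.
$$

By (5) and Proposition 3, we have $\mathcal X\subseteq\mathcal L$. This gives the formulation

$$
\text{(RKP-LCut)}\qquad\max\{p^Tx:x\in\mathcal R\cap\mathcal L\cap\{0,1\}^n\}.
$$

Its extended counterpart, RKP-LExt, adds to RKP-Atam2 the variables $\lambda\in\mathbb R_+^D$ and $\xi\in\mathbb R^n$, together with

$$
\begin{aligned}
&\sum_{\theta\in D}\lambda_\theta=1,\qquad\sum_{i\in N}\xi_i\le1,\\
&\xi_i\ge\omega_i(\theta)x_i-\sum_{\theta'\in D}\big(\omega_i(\theta)-\omega_i(\theta')\big)^+\lambda_{\theta'}\qquad\forall i\in N,\ \theta\in D.
\end{aligned}\tag{6}
$$

The last inequalities have the form of Benders cuts for facility location (Magnanti and Wong, 1981), with thresholds as facilities and items as clients.

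## 3 Comparison of the LP-relaxations

Table 1 lists the sizes of the models and the gaps proved in this section.

**Table 1** Sizes and worst-case gaps of the formulations

| Model | Variables | Constraints | Worst-case gap |
|---|---|---|---|
| RKP-Dual | $2n+1$ | $n+1$ | $2n/\max\{\Gamma,2\}$ |
| RKP-Cut | $n$ | $\sum_{j\le\Gamma}\binom nj$ | $2n/\max\{\Gamma,2\}$ |
| RKP-Atam1 | $2n+1$ | $O(2^n)$ | $2n/\max\{\Gamma,2\}$ |
| RKP-Atam2 | $3n+3$ | $O(n^2)$ | $2n/\max\{\Gamma,2\}$ |
| RKP-Sub | $n$ | $n!$ | $2n/\max\{\Gamma,2\}$ |
| RKP-TExt | $O(nH)$ | $O(n^2)$ | $\le\log_2(n/\Gamma)+6$ |
| RKP-TSub | $n$ | $2\cdot n!$ | $\le\log_2(n/\Gamma)+6$ |
| RKP-LExt | $\le5n+4$ | $O(n^2)$ | $\le3$ |
| RKP-LCut | $n$ | $n!$, and one for each $\mu$ | $\le3$ |

The new inequalities of RKP-TSub are separated by Algorithm 1, which computes the greedy vector of Proposition 1 for $\psi$. Once the coefficients $\alpha_i$ and $c_{i\theta}$ are stored, it takes $O(n\log n)$ time by Proposition 5.

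**Algorithm 1** Separation over $\mathcal R(\psi,\beta^*)$ for a point $x^*\in[0,1]^n$

1. Set $e_\theta\leftarrow1/2$ for all $\theta\in D'$, and $\pi\leftarrow\alpha$.
2. Scan the items in non-increasing order of $x_i^*$. For each $\theta$ with $c_{i\theta}>0$, set $\delta\leftarrow\min\{c_{i\theta},e_\theta\}$, $\pi_i\leftarrow\pi_i+\delta$ and $e_\theta\leftarrow e_\theta-\delta$.
3. If $\pi^Tx^*>\beta^*$, return $\pi^Tx\le\beta^*$. Otherwise, $x^*\in\mathcal R(\psi,\beta^*)$.

**Example 1** Let $\Gamma=1$ and $b=100$, with unit profits. Take $98$ items of each of the types $(\bar a_i,d_i)=(20,0),(2,90),(1,98)$. Then $D=D'=\{0,90,98\}$ and $H=2$. The values of $\omega_i$ at these thresholds are, by type,

$$
(0.2,\,1,\,1),\qquad(0.92,\,0.2,\,1),\qquad(0.99,\,0.9,\,0.5).
$$

The point with value $100/196$ on the third type and $0$ elsewhere lies in $\mathcal R$, so $z_{LP}^{\text{Sub}}\ge50$. Since $\alpha_i\ge0.2$ and $\beta^*=3$, we have $z_{LP}^{\text{TSub}}\le15$. Taking $\mu_i=0.2$ for all $i$ gives $z_{LP}^{\text{LCut}}\le5$. Five items of the first type are feasible, so the last bound is exact.

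**Theorem 7** *The projections onto $x$ of the LP-relaxations of RKP-TExt and RKP-LExt are $\mathcal R\cap\mathcal R(\psi,\beta^*)$ and $\mathcal R\cap\mathcal L$, respectively. Moreover,*

$$
\mathcal X\subseteq\mathcal R\cap\mathcal L\subseteq\mathcal R\cap\mathcal R(\psi,\beta^*)\subseteq\mathcal R .
$$

*Proof* The systems (4) and (6) share only $x$ with RKP-Atam2. By Proposition 2, it suffices to project each system separately. Fix $x\in[0,1]^n$.

For (4), fix $\theta\in D'$ and let $q(t)=\sum_{i:x_i>t}c_{i\theta}$. For every $y_\theta\ge0$,

$$
\int_0^\infty\min\{\tfrac12,q(t)\}\,dt\le\frac{y_\theta}2+\int_{y_\theta}^\infty q(t)\,dt=\frac{y_\theta}2+\sum_ic_{i\theta}(x_i-y_\theta)^+ .
$$

As $q$ is non-increasing, equality holds for $y_\theta=\inf\{t\ge0:q(t)\le1/2\}$. Summing over $\theta$ shows that the least possible left-hand side of the first inequality in (4) is $\hat\psi(x)$. Thus (4) projects onto $\mathcal R(\psi,\beta^*)$.

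For (6), fix a probability vector $\lambda$ and consider the function

$$
\mu_i\mapsto\mu_ix_i-\sum_{\theta\in D}\lambda_\theta(\mu_i-\omega_i(\theta))^+ .
$$

It is piecewise linear, with breakpoints among the values $\omega_i(\theta)\in[0,1]$. Its slope is $x_i\ge0$ to the left of all these values and $x_i-1\le0$ to their right. Hence its maximum is attained at one of them, and this maximum is the least $\xi_i$ allowed by the last line of (6). Therefore (6) is solvable exactly when

$$
\min_\lambda\max_{\mu\in[0,1]^n}\Big\{\mu^Tx-\sum_{\theta\in D}\lambda_\theta\sum_{i\in N}(\mu_i-\omega_i(\theta))^+\Big\}\le1 .
$$

The expression is continuous, linear in $\lambda$ and concave in $\mu$, and both domains are compact and convex. By the minimax theorem, the left-hand side equals $\max_\mu\{\mu^Tx-\Delta(\mu)\}$. Thus (6) projects onto $\mathcal L$.

It remains to show $\mathcal L\subseteq\mathcal R(\psi,\beta^*)$. Let $\pi$ be a greedy vector of $\psi$. Proposition 5 with $A=\emptyset$ gives $0\le\pi_i\le\psi(\{i\})\le1$. By Propositions 1 and 6, $\pi(S)-\varphi(S)\le H/2+1$ for all $S$, so $\Delta(\pi)\le H/2+1$. Every $x\in\mathcal L$ therefore satisfies $\pi^Tx\le\beta^*$. $\square$

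In particular, all four new models are formulations of $\mathcal X$. We now quantify the bounds, starting with the known ones.

**Theorem 8** *For given $n$ and $\Gamma$, the supremum of the gap of each model in Proposition 2 is $2n/\max\{\Gamma,2\}$.*

*Proof* Let $x\in\mathcal C$. Averaging the constraints with $|R|=\Gamma$ gives $\sum_i(\bar a_i+\frac\Gamma nd_i)x_i\le b$. Hence $\frac\Gamma nx$ lies in the LP-relaxation of the deterministic knapsack problem with weights $\bar a_i+d_i$. All solutions of that problem belong to $\mathcal X$, and each item fits. Its LP bound is at most twice its optimum (Kellerer et al, 2004), so $p^Tx\le(2n/\Gamma)z_{OPT}$. Also, $p^Tx\le p(N)\le nz_{OPT}$.

For the converse, take $b=1$, unit profits and a small $\varepsilon>0$. If $\Gamma\ge2$, let $\bar a_i=0$ and $d_i=1/2+\varepsilon$ for all $i$. If $\Gamma=1$, let $\bar a_i=\varepsilon$ and $d_i=1-\varepsilon$. In both cases, $z_{OPT}=1$ and $\mathbf 1_N/f(N)\in\mathcal R$. Thus $z_{LP}^{\text{Sub}}\ge n/f(N)$, which tends to $2n/\max\{\Gamma,2\}$ as $\varepsilon\to0$. $\square$

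Although the worst-case gaps coincide, the two bounds of Proposition 2 can differ on a given instance.

**Theorem 9** *For given $\Gamma$, the supremum of $z_{LP}^{\text{Dual}}/z_{LP}^{\text{Sub}}$ over all $n$ and all instances is*

$$
\rho(\Gamma)=\begin{cases}1+\Gamma/e,&\Gamma\le2,\\1+\ln\Gamma,&\Gamma\ge3.\end{cases}
$$

*Proof* Let $x\in\mathcal C$, and define $s\in[0,1]$ by $sb=\max_{|R|\le\Gamma}\sum_{i\in R}d_ix_i$. Then $\bar a^Tx\le(1-s)b$, and $g(\{i:x_i>t\})\le\min\{\Gamma b,sb/t\}$ for $t>0$. Integrating over $(0,1]$ gives

$$
\hat f(x)\le b\big(1+s\ln(\Gamma/s)\big),
$$

where the last term is $0$ if $s=0$. The right-hand side is largest at $s=\min\{1,\Gamma/e\}$, where it equals $\rho(\Gamma)b$. Hence $x/\rho(\Gamma)\in\mathcal R$.

For tightness, take this value of $s$, set $b=1$, and choose a grid $s/\Gamma=t_1<\dots<t_m=1$. For each $j$, create $\Gamma$ items with $\bar a_i=0$, $d_i=s/(\Gamma t_j)$ and $x_i=t_j$. Add one item with $\bar a_i=1-s$, $d_i=0$ and $x_i=1$. Then $x\in\mathcal C$ and

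$$
\hat f(x)=1+s\sum_{j=2}^m\frac{t_j-t_{j-1}}{t_j},
$$

which tends to $\rho(\Gamma)$ as the grid is refined. Let $p\ge0$ be a greedy vector of $f$ with $p^Tx=\hat f(x)$. Then $z_{LP}^{\text{Sub}}\le1$ and $z_{LP}^{\text{Dual}}\ge\hat f(x)$. $\square$

**Theorem 10** *For every instance,*

$$
z_{LP}^{\text{TSub}}\le\big(\log_2(n/\Gamma)+6\big)z_{OPT},\qquad z_{LP}^{\text{LCut}}\le3z_{OPT}.
$$

*For each $\Gamma\ge2$, the constant $3$ is approached as $n\to\infty$.*

*Proof* Let $x\in\mathcal R(\psi,\beta^*)$. By Proposition 6,

$$
p^Tx=\int_0^\infty p(\{i:x_i>t\})\,dt\le2z_{OPT}\hat\psi(x)\le(H+4)z_{OPT}.
$$

If $H\ge3$, then $n/\Gamma>|D'|-2\ge2^{H-1}-2\ge2^{H-2}$. If $H\le2$, then $n/\Gamma\ge1\ge2^{H-2}$. In both cases $H\le\log_2(n/\Gamma)+2$, which proves the first bound.

For the second, let $\mu=p/(2z_{OPT})\in[0,1]^n$. Proposition 3 gives $\mu(S)\le1/2+\varphi(S)$ for all $S$, so $\Delta(\mu)\le1/2$. Thus every $x\in\mathcal L$ satisfies $\mu^Tx\le3/2$, that is, $p^Tx\le3z_{OPT}$.

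For tightness, let $\Gamma\ge2$, $m\ge2\Gamma$, $b=1$ and $\bar a=0$. Let $S_1$ consist of $m$ items with deviation $1/\Gamma$ and profit $1/m$. Let $S_2$ consist of $m$ items with deviation $1/2+1/m$ and profit $1$. A feasible set that meets $S_2$ contains exactly one item of $S_2$ and fewer than $\Gamma$ items of $S_1$. Hence $z_{OPT}\le1+\Gamma/m$.

Put $\eta=2/(m+2)$ and $x=(1-\Gamma\eta)\mathbf 1_{S_1}+\eta\mathbf 1_{S_2}$. Since $f(S_1)=1$ and $f(S_2)\le\Gamma$, Proposition 1 gives $x\in\mathcal R$. The thresholds $1/\Gamma$ and $0$ give $\varphi(S_1)=0$ and $\varphi(S_2)\le1/\eta$. By (5) and $\Delta(\mu)\ge0$,

$$
\mu^Tx\le(1-\Gamma\eta)\Delta(\mu)+\eta\big(1/\eta+\Delta(\mu)\big)\le1+\Delta(\mu)
$$

for all $\mu$, so $x\in\mathcal L$. Finally, $p^Tx=1-\Gamma\eta+m\eta\to3$ as $m\to\infty$. $\square$

Combining these results extends Proposition 2 as follows.

**Corollary 11** *For every instance,*

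$$
z_{LP}^{\text{Dual}}=z_{LP}^{\text{Cut}}\ \ge\ z_{LP}^{\text{Atam1}}=z_{LP}^{\text{Atam2}}=z_{LP}^{\text{Sub}}\ \ge\ z_{LP}^{\text{TExt}}=z_{LP}^{\text{TSub}}\ \ge\ z_{LP}^{\text{LExt}}=z_{LP}^{\text{LCut}}\ \ge\ z_{OPT}.
$$

*The first two groups have worst-case gap $2n/\max\{\Gamma,2\}$. The third has gap at most $\log_2(n/\Gamma)+6$, and the fourth has gap at most $3$.*

## 4 Limits of submodular formulations

In this section, we ask whether other submodular functions could do better than $f$ and $\psi$. A *$k$-submodular formulation* of $\mathcal X$ consists of nonnegative submodular functions $F_1,\dots,F_k$ with $F_j(\emptyset)=0$, and numbers $\beta_1,\dots,\beta_k$, such that

$$
\mathcal X=\{S\subseteq N:F_j(S)\le\beta_j,\ j=1,\dots,k\}.
$$

Its LP-relaxation is $\bigcap_j\mathcal R(F_j,\beta_j)$. The functions may depend arbitrarily on $(\bar a,d,b,\Gamma)$, but not on $p$, and they need not be efficiently computable. Define

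$$
\gamma_k(n,\Gamma)=\sup_{\bar a,d,b}\ \inf_{\text{$k$-submodular formulations}}\ \sup_{p}\ \frac{z_{LP}}{z_{OPT}} .
$$

RKP-Sub has $k=1$ and RKP-TSub has $k=2$. Since constraints can be repeated, $\gamma_k$ is non-increasing in $k$.

Both lower bounds use the following instances.

**Proposition 12** *Assign to each $i\in N$ an integer interval $[l_i,r_i]\subseteq[1,m]$. There are data $(\bar a,d,b)$ with $\bar a_i+d_i\le b$ for which a nonempty set $S$ is feasible if and only if fewer than $\Gamma$ items $i\in S$ satisfy $r_i<\max_{j\in S}l_j$.*

*Proof* Let $K=n\Gamma+1$ and $Q=nK^m$, and set

$$
\bar a_i=K^{l_i},\qquad d_i=Q-nK^{r_i},\qquad b=\Gamma Q .
$$

Then $d_i\ge0$ and $\bar a_i+d_i\le Q$. If $|S|\le\Gamma$, then $S$ is feasible. The stated condition also holds, since an item with the largest left endpoint is not counted.

Suppose that $|S|>\Gamma$. Let $l^*$ be the largest left endpoint in $S$, and let $r^*$ be the $\Gamma$th smallest right endpoint, counted with multiplicity. Then

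$$
K^{l^*}\le\bar a(S)\le nK^{l^*},\qquad nK^{r^*}\le b-g(S)\le n\Gamma K^{r^*}.
$$

Since $K>n\Gamma$, the set $S$ is feasible exactly when $l^*\le r^*$. This is the stated condition. $\square$

We call a group of items with the same interval a *block*, and we use two consequences of Proposition 12.

- **(P1)** A set of items whose intervals share a point is feasible.
- **(P2)** Suppose that some blocks of size $s$ with pairwise disjoint intervals have unit profits, and that all other profits are zero. Then $z_{OPT}\le s+\Gamma-1$.

Property (P2) holds because a feasible set has at most $\Gamma-1$ profitable items outside the rightmost profitable block that it meets. If a construction below uses fewer than $n$ items, the remaining items receive arbitrary intervals and zero profit, and they belong to none of the sets considered.

**Theorem 13** $\displaystyle\gamma_1(n,\Gamma)\ge\frac16\Big\lfloor\frac n{3\Gamma}\Big\rfloor$.

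*Proof* Let $m=\lfloor n/(3\Gamma)\rfloor$ and assume $m\ge1$. For $j=1,\dots,m$, create blocks $L_j,U_j,P_j$ of $\Gamma$ items each, with intervals $[j+1,m+1]$, $[1,j]$ and $[j,j]$, respectively. Put

$$
A_j=L_1\cup\dots\cup L_j,\qquad B_j=U_j\cup\dots\cup U_m,\qquad C_j=A_{j-1}\cup B_j,
$$

with $A_0=\emptyset$. By (P1), the sets $A_m$, $B_1$ and $C_j\cup P_j$ are feasible. The set $A_j\cup B_j$ is infeasible, since the $\Gamma$ intervals of $U_j$ end before those of $L_j$ begin.

Let $(F,\beta)$ be a $1$-submodular formulation. Submodularity applied to $C_j$ and $A_j$ gives

$$
F(C_j)+F(A_j)\ge F(A_{j-1})+F(A_j\cup B_j)>F(A_{j-1})+\beta .
$$

Consequently,

$$
F(C_j\cup P_j)-F(C_j)\le\beta-F(C_j)<F(A_j)-F(A_{j-1}).
$$

Let $T$ be the union of all $3m$ blocks. Since $C_j\subseteq A_m\cup B_1$, diminishing returns and telescoping give

$$
F(T)\le F(A_m\cup B_1)+\sum_{j=1}^m\big(F(C_j\cup P_j)-F(C_j)\big)\le F(A_m)+F(B_1)+F(A_m)\le3\beta .
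$$

Thus $\mathbf 1_T/3\in\mathcal R(F,\beta)$. Give unit profit to the items of $P_1,\dots,P_m$ and zero profit to all others. The LP bound is at least $\Gamma m/3$, whereas $z_{OPT}\le2\Gamma-1$ by (P2). $\square$

The next proof constructs a random point that no small family of constraints can cut off. It is similar in spirit to the counting argument of Faenza and Sanità (2015) for linear inequalities on the original variables. Here, however, each constraint may stand for $n!$ linear inequalities.

**Theorem 14** *Let $k\ge1$ and $h\ge4$ be integers with $n\ge h^62^h\,\Gamma\lceil\ln(2k)\rceil$. Then $\gamma_k(n,\Gamma)\ge h-3$.*

*Proof* Put $m=2^h$, $q=h^4\lceil\ln(2k)\rceil$ and $s=h\Gamma$. Divide $\{1,\dots,qm\}$ into $q$ consecutive *segments* of $m$ integers each. A *window* is an interval of $2^l$ integers, $0\le l\le h$, contained in one segment. The number of windows in a segment is

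$$
M=\sum_{l=0}^h(m-2^l+1)=(h-1)m+h+2,
$$

so $(h-1)m<M\le hm$. Create a block of $s$ items for every window. This uses $qMs\le n$ items.

For a window $W$, let $C(W)$ be the union of the blocks whose windows contain $W$. It is feasible by (P1).

Take any $k$-submodular formulation. Each $F_j$ is subadditive, being nonnegative and submodular. If $\beta_j=0$, then $F_j$ vanishes on singletons and hence everywhere. We may therefore assume $\beta_j=1$ for all $j$.

We first bound one function $F=F_j$ on one segment. A *tiling* is a maximal sequence $W_1,\dots,W_t$ of windows of this segment, all of the same length, each starting immediately after its predecessor ends. Every window belongs to exactly one tiling. Associate with the tiling the set $T=\bigcup_{e=1}^tC(W_e)$.

An interval that contains $W_e$ and an earlier window of the tiling also contains $W_{e-1}$. Hence, for $e\ge2$,

$$
C(W_e)\cap\bigcup_{e'<e}C(W_{e'})=C(W_{e-1}\cup W_e).
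$$

Repeated use of submodularity gives

$$
F(T)\le\sum_{e=1}^tF(C(W_e))-\sum_{e=2}^tF(C(W_{e-1}\cup W_e)). \tag{7}
$$

Sum (7) over all tilings of the segment. Each window occurs once with a positive sign. Each window of length at least $2$ also occurs exactly once with a negative sign, in the tiling that contains its two halves. Only the $m$ windows of length $1$ remain, so

$$
\sum_{\text{tilings}}F(T)\le m. \tag{8}
$$

Moreover, (7) and nonnegativity give $0\le F(T)\le t$.

Next, choose one tiling independently in each segment, selecting a tiling with $t$ windows with probability $t/M$. Let $T_c$ and $t_c$ be the set and the number of windows obtained in segment $c$. For each $j$, the variables $F_j(T_c)/t_c$, $c=1,\dots,q$, are independent and lie in $[0,1]$. By (8), their expectations are at most $m/M<1/(h-1)$.

By the inequality of Hoeffding (1963), the average of $q$ independent variables in $[0,1]$ exceeds its mean by at least $\delta$ with probability at most $e^{-2q\delta^2}$. Since $\frac1{h-2}-\frac1{h-1}>h^{-2}$,

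$$
\Pr\Big[\frac1q\sum_{c=1}^q\frac{F_j(T_c)}{t_c}>\frac1{h-2}\Big]\le e^{-2q/h^4}\le\frac1{4k^2}.
$$

By the union bound, there is a choice of tilings for which this event occurs for no $j$. Fix such a choice, and let

$$
x=\frac{h-2}q\sum_{c=1}^q\frac{\mathbf 1_{T_c}}{t_c}.
$$

The sets $T_c$ are disjoint and $q\ge h$, so $x\in[0,1]^n$. Proposition 1 gives $\hat F_j(x)\le1$ for all $j$. Hence $x$ belongs to the LP-relaxation.

Finally, give unit profit to the blocks of the windows in the chosen tilings, and zero profit to all other items. The set $T_c$ contains $st_c$ profitable items, so $p^Tx=(h-2)s$. The chosen windows are pairwise disjoint, so $z_{OPT}\le s+\Gamma-1<(h+1)\Gamma$ by (P2). The gap is therefore at least $h(h-2)/(h+1)>h-3$. $\square$

**Corollary 15** *We have $\gamma_1(n,\Gamma)=\Theta(n/\Gamma)$. If $k\ge2$ and $\nu=n/(\Gamma\lceil\ln(2k)\rceil)\ge2$, then*

$$
\log_2\nu-6\log_2\log_2\nu-4\ \le\ \gamma_k(n,\Gamma)\ \le\ \log_2(n/\Gamma)+6 .
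$$

*In particular, as $n/\Gamma\to\infty$,*

$$
\gamma_k(n,\Gamma)=(1+o(1))\log_2(n/\Gamma)\qquad\text{for }2\le k\le\exp\big((n/\Gamma)^{o(1)}\big),
$$

*and $\gamma_k(n,\Gamma)\le3$ requires $k\ge2^{\Omega(n/\Gamma)}$.*

*Proof* The first claim follows from Theorems 8 and 13 and the trivial bound $\gamma_1\ge1$. The upper bound for $k\ge2$ is Theorem 10.

For the lower bound, let $h=\lfloor\log_2\nu-6\log_2\log_2\nu\rfloor$. If $h\le3$, the claimed bound is negative. Otherwise $h^62^h\le\nu$, and Theorem 14 applies. The asymptotic formula follows because $\log_2\nu=(1-o(1))\log_2(n/\Gamma)$ in the stated range of $k$.

Finally, Theorem 14 with $h=7$ shows that $\gamma_k\le3$ forces $\lceil\ln(2k)\rceil>n/(7^62^7\Gamma)$. $\square$

By Theorem 10, the projection of RKP-LExt has gap at most $3$. In general, it is therefore not the relaxation of any submodular formulation with $2^{o(n/\Gamma)}$ constraints, although RKP-LExt has only $O(n)$ variables and $O(n^2)$ constraints.

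## 5 Conclusion

We extended the comparison of Joung et al (2023) by two stronger pairs of equivalent formulations and bounded the gap at every level. The three strong formulations compared there have worst-case gap $2n/\max\{\Gamma,2\}$, and no formulation with a single nonnegative submodular constraint improves its order. A second constraint reduces the gap to $\log_2(n/\Gamma)+6$ while keeping greedy separation. Its leading term cannot be improved with $\exp((n/\Gamma)^{o(1)})$ such constraints. An extended formulation with $O(n)$ variables reaches gap $3$.

These are worst-case results. The instances in Section 4 use exponentially large weights, although their encoding length is polynomial. We have not tested the new formulations computationally, and their effect on branch-and-cut methods remains to be studied.
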